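# AN ENTROPY BARRIER FOR WEIGHTED SPARSE DECOMPOSITION UNDER THE LWE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $m$ atoms is active independently with a known probability, and that $k$ atoms are active on average. About $2k$ measurements from a full-spark dictionary then determine the signal. Weighted $\ell^1$ minimization uses a number of measurements of the order of $H$, the entropy of the support, which is about $k\ln(m/k)$ for a uniform sparse prior. We prove computational lower bounds at this entropy scale, assuming the subexponential hardness of learning with errors (LWE). They hold for bounded integer amplitudes, and for every prior with probabilities at most $1/2$ and $k$ at least a fixed power of $\ln m$.

First, we construct random full-spark dictionaries with $\Omega(H)$ rows on which no polynomial-time algorithm recovers the signal from exact measurements. When $H/k$ is large, these instances satisfy the uniqueness condition of weighted $\ell^0$ minimization by a wide margin. Second, for i.i.d. Gaussian dictionaries with $O(\log m)$-bit entries or inverse-polynomial noise, polynomial-time recovery requires $\Omega(H/\ln k)$ measurements. For a uniform prior with polylogarithmic $k$, this is within a factor $O(\ln\ln m)$ of $\ell^1$ minimization.

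***Index Terms*—** Weighted sparse decomposition, compressive sampling, spark, average-case hardness, learning with errors.

## 1. INTRODUCTION

Compressive sampling, source separation and atomic decomposition all lead to a system

$$\mathbf{A}\mathbf{s}=\mathbf{x}, \tag{1}$$

in which the dictionary $\mathbf A$ is $n\times m$, $n<m$, and $\mathbf s$ is sparse. Suppose that atom $i$ is active with probability $p_i$. Babaie-Zadeh, Mehrdad and Giannakis [1] proposed to estimate $\mathbf s$ by

$$(P_{0,\mathbf w}):\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad\text{s.t. }\mathbf{As}=\mathbf x, \tag{2}$$

with $w_i=\ln[(1-p_i)/p_i]$. Let $\mathrm{spark}(\mathbf A)$ be the size of the smallest dependent set of columns [2], and let $\mathcal S_{\mathbf w}(j)$ be the sum of the $j$ smallest weights. By [1, Theorem 2], a solution of (1) is the only minimizer of (2) if

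$$\|\mathbf s\|_{0,\mathbf w}<\tfrac12\,\mathcal S_{\mathbf w}\big(\mathrm{spark}(\mathbf A)\big). \tag{3}$$

Their algorithm for finding this minimizer comes without a guarantee. Can any efficient algorithm find it when (3) holds and the support is drawn from the prior?

Two quantities are relevant, the expected sparsity and the entropy of the support:

$$k\triangleq\sum_i p_i,\qquad H\triangleq\sum_i\Big[p_i\ln\frac1{p_i}+(1-p_i)\ln\frac1{1-p_i}\Big].$$

Identifiability is governed by $k$, whereas weighted $\ell^1$ minimization [3] is governed by $H$. Indeed, with $\ell^1$ weights $\sqrt{2\ln(1/p_i)}$, the Gaussian-width method of [4] gives stable recovery from $O(H)$ Gaussian measurements. The ratio $H/k$ can be of order $\ln m$.

Special dictionaries avoid this gap. Prony's method, for example, decodes Vandermonde dictionaries up to half the spark. We show, under the LWE assumption and for the signal model of Section 2, that the gap cannot be closed in general.

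- For every prior, there are full-spark dictionaries on which recovery is hard up to a constant fraction of $H$ (Theorem 2). In particular, the question above has a negative answer (Corollary 1).
- For finite-precision or slightly noisy Gaussian measurements, recovery is hard up to a constant fraction of $H/\ln k$ (Theorem 3).

Positive results for random supports include [5], for incoherent dictionaries and non-uniform priors, and [6], for prediction with arbitrary dictionaries. The classical hardness results [7, 8] concern worst-case signals. For isotropic Gaussian dictionaries, a barrier of order $k\ln(m/k)$ is suggested by the overlap gap property [9] and by low-degree bounds [10], which apply to restricted classes of algorithms.

The closest work is that of Gupte, Vafa and Vaikuntanathan [11], who derive hardness of sparse regression from lattice problems. They treat ill-conditioned Gaussian designs, and nearly isotropic ones in the regime where the signal is not identifiable. Our bounds cover identifiable signals with independently active atoms, and apply to all efficient algorithms. To our knowledge, such bounds were not previously known from a lattice assumption.

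Section 2 presents the model and the method. Section 3 constructs the hard dictionaries and bounds their spark. Sections 4 and 5 give the two lower bounds. The proofs are in the Appendix.

## 2. MOTIVATION AND CHALLENGES

### 2.1. Priors and decoders

Order the atoms so that $1/2\ge p_1\ge\dots\ge p_m>0$. Then

$$p_i\le k/i,\qquad k\le H\le k\ln(em/k). \tag{4}$$

The signal $\mathbf s\in\mathbb Z^m$ is independent of the dictionary and of any noise. Its support $S$ contains each $i$ independently with probability $p_i$. The amplitudes may depend on $S$, provided that $\mathbf s$ can be sampled efficiently. All amplitudes equal to one, or random signs, are examples.

All statements are for $m\to\infty$. *Efficient* means computable by a randomized circuit of size polynomial in $m$, so a decoder may depend on the prior. A probability is *negligible* if it is $m^{-\omega(1)}$, and *overwhelming* if its complement is negligible. Real inputs are given with polynomially many bits. We ignore the negligible errors made in sampling from standard distributions.

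We rule out a task easier than recovery. Given $(\mathbf A,\mathbf x)$, a decoder outputs new activity probabilities $p'_1,\dots,p'_m\in[0,1]$. We say that it *gains* $\varepsilon$ if

$$\prod_{i\in S}p'_i\prod_{i\notin S}(1-p'_i)\ \ge\ e^{-(1-\varepsilon)H}. \tag{5}$$

Thus the new probabilities must shorten the description of $S$ by a fraction $\varepsilon$ of its entropy. A decoder that recovers $S$ can make the left side equal to one.

### 2.2. The lattice assumption

Let $\mathbf B\in\mathbb Z_q^{N\times\lambda}$ and $\mathbf c\in\mathbb Z_q^\lambda$ be uniform. Let $\mathbf e$ have independent $\mathcal N(0,\lambda)$ entries, rounded to the nearest integer. The problem $\mathrm{LWE}(\lambda,q,N)$ asks to distinguish $(\mathbf B,\mathbf{Bc}+\mathbf e \bmod q)$ from a uniform pair. It is at least as hard, under quantum reductions, as approximating worst-case lattice problems in dimension $\lambda$ within a factor $\tilde O(q\sqrt\lambda)$ [12, 13].

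**Assumption 1** (subexponential LWE). *There is $\delta\in(0,1)$ such that, for all large $\lambda$ and all $q,N\le2^{\lambda^\delta}$, no circuit of size $2^{\lambda^\delta}$ solves $\mathrm{LWE}(\lambda,q,N)$ with advantage greater than $2^{-\lambda^\delta}$.*

Throughout the paper, we assume that

$$k\ge(\ln m)^{3+3/\delta}. \tag{6}$$

### 2.3. Challenges

A direct reduction would have to produce an exactly sparse $\mathbf x$ without knowing its decomposition. We use instead the *lossiness* argument from cryptography [14, 15], in the counting form used by Micciancio and Peikert [16]. A uniform matrix $\mathbf U\in\mathbb Z_q^{N\times m}$ cannot be efficiently distinguished from

$$\mathbf U=\mathbf{BC}+\mathbf E \bmod q, \tag{7}$$

where the columns of $\mathbf C$ and $\mathbf E$ are independent copies of $\mathbf c$ and $\mathbf e$. A matrix of the form (7) maps many sparse vectors to the same point. A successful decoder would therefore distinguish the two cases.

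The equations in (1) hold over the reals, so they also reveal the quotient by $q$. The first lemma accounts for this.

**Lemma 1.** *Let $\mathbf V$ be an $N\times m$ integer matrix congruent to (7). Suppose that $|V_{ji}|\le Dq$ and $|E_{ji}|\le\lambda$, where $D\ge1$. For $\ell\ge2$, the set $\{\mathbf{Vs}:\mathbf s\in\mathbb Z^m,\ \|\mathbf s\|_1\le\ell\}$ has at most $q^\lambda(9\lambda D\ell^2)^N$ elements.*

For fixed $\varepsilon\in(0,1)$ and $m\le q\le e^{O(\ln^2m)}$, we always take

$$\lambda\triangleq\lfloor \varepsilon H/(4\ln q)\rfloor. \tag{8}$$

By (4) and (6), $(\ln m)^{3/\delta}\le\lambda\le k$ for large $m$. Moreover, $q^\lambda\le e^{\varepsilon H/4}$. If $N\le2m$, then all $|E_{ji}|\le\lambda$ with overwhelming probability.

**Lemma 2.** *Suppose that Assumption 1 holds, with $\varepsilon,q,\lambda$ as above and $N\le2m$. Let $\mathbf A$ be efficiently generated from $\mathbf U\in\mathbb Z_q^{N\times m}$, and let $\mathbf x$ be efficiently generated from $(\mathbf A,\mathbf s)$. When $\mathbf U$ follows (7), let $\omega$ denote all the randomness used to generate $\mathbf A$. Suppose that there is a measure $\nu_\omega$ such that:*

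1. *its total mass is at most $e^{\varepsilon H/2}$;*
2. *with overwhelming probability over $(\omega,\mathbf s)$, the conditional law of $\mathbf x$ is bounded above by $\nu_\omega$.*

*Then, when $\mathbf U$ is uniform, every efficient decoder gains $\varepsilon$ with negligible probability.*

Without noise, $\nu_\omega$ is the counting measure on a set of likely values of $\mathbf x$.

The remaining difficulty is that, in Lemma 1, each dense row costs at least of order $\ln k$ nats, however large $q$ is. Dense rows alone therefore reach only $n\asymp H/\ln k$. To reach $H$, we need rows that increase the real spark while revealing a bounded amount of information on average.

## 3. UNIQUENESS

Fig. 1 defines the dictionaries that we use. Each sparse layer halves our bound on the dimension of the null space of any $d$ columns. Only $O(d/\ln m)$ dense rows are then needed to remove that null space. The geometric cascade is reminiscent of the erasure codes of [17]. Less likely atoms receive more nonzero entries, which is what makes the cost depend on $H$.

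> **Input:** a power of two $d$, with $k\le d\le m$.
>
> 1. Put $u_i=1+\max\{0,\ln(i/d)\}$ and $d_l=d\,2^{-l}$. Choose the integer $L$ with $\ln m\le2^L<2\ln m$.
> 2. For $l=0,\dots,L-1$, draw $\mathbf M_l\in\{0,1\}^{2d_l\times m}$ with independent entries. An entry in column $i$ equals one with probability $\rho_{l,i}=8\cdot4^l u_i/d$.
> 3. Let $q$ be the least power of two with $\ln q\ge2^L\ln(e^2m/d)$. Draw $\mathbf U$ uniformly from $\{0,\dots,q-1\}^{2d_L\times m}$.
> 4. Stack $\mathbf M_0,\dots,\mathbf M_{L-1},\mathbf U$ to form $\mathbf A$.
>
> **Fig. 1.** The random dictionary $\mathcal D(d)$.

This matrix has at most $4d$ rows. By (6), all $\rho_{l,i}\le1/2$ for large $m$. Also, $m\le q\le e^{O(\ln m\,\ln(m/k))}$.

**Theorem 1.** *For large $m$, with probability at least $1-(L+1)e^{-d}$, every $d$ columns of $\mathbf A\sim\mathcal D(d)$ are linearly independent over $\mathbb R$.*

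This theorem does not use Assumption 1. For $d\ge4k$, it implies that $\mathbf s$ is the unique sparsest real solution of (1) with overwhelming probability.

## 4. HARDNESS BELOW THE ENTROPY

**Theorem 2.** *Suppose that Assumption 1 holds. For every $\varepsilon\in(0,1)$ and $R\ge1$ there is $c>0$ with the following properties. Let $\mathbf s$ follow the model of Section 2.1, with (6) and $|s_i|\le R$, and let $\mathbf x=\mathbf{As}$.*

*(a) If $\mathbf A\sim\mathcal D(d)$ and $d\le2cH$, every efficient decoder gains $\varepsilon$ with negligible probability.*

*(b) For every integer $n$ with $k\le n\le cH$, the same conclusion holds for an efficiently samplable $n\times m$ integer dictionary whose spark is $n+1$ with overwhelming probability.*

*(c) Conversely, if $\mathbf A\sim\mathcal D(d)$, $d\ge128H$, and the amplitudes are positive, a polynomial-time algorithm recovers $\mathbf s$ with overwhelming probability.*

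Parts (a) and (c) show that the order $H$ is tight for this family. For $0/1$ signals, identifiability holds from $d=4k$, while efficient recovery begins at $d=\Theta(H)$.

Part (b) applies to the weighted problem as follows.

**Corollary 1.** *Under the hypotheses of Theorem 2, for every $K\ge2$ there is a constant $C$ such that the following holds whenever $H\ge Ck$. For the dictionary in (b), with $n=\lfloor cH\rfloor$ and log-odds weights,*

$$\|\mathbf s\|_{0,\mathbf w}<\mathcal S_{\mathbf w}\big(\mathrm{spark}(\mathbf A)\big)/K$$

*with probability $1-o(1)$. Nevertheless, every efficient algorithm solves $P_{0,\mathbf w}$ on these instances with probability $o(1)$.*

For example, let all $p_i$ equal a sufficiently small constant. Then $m/n$ is bounded and $k/n$ is an arbitrarily small constant. Recovery is hard in this case even though the dictionary has full spark, the support is random, and there is no noise.

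## 5. GAUSSIAN DICTIONARIES

Fix $a\ge2$ and put $\sigma=m^a$. Let $\mathbf G\in\mathbb R^{n\times m}$ and $\mathbf g\in\mathbb R^n$ have independent standard Gaussian entries. We consider two models:

(i) *Finite precision, no noise:* $\mathbf A=\mathrm{round}(\sigma\mathbf G)$ and $\mathbf x=\mathbf{As}$.

(ii) *Gaussian entries, small noise:* $\mathbf A=\mathbf G$ and $\mathbf x=\mathbf{Gs}+\mathbf g/\sigma$.

**Theorem 3.** *Let $\mathbf s$ follow the model of Section 2.1, with (6) and $|s_i|\le k$. Fix $\varepsilon\in(0,1)$. In both models:*

*(a) If $n\ge8k$, exhaustive search recovers $\mathbf s$ with overwhelming probability.*

*(b) If Assumption 1 holds and*

$$n\le\frac{\varepsilon H}{36\ln k},$$

*every efficient decoder gains $\varepsilon$ with negligible probability.*

For a uniform prior, $H\ge k\ln(m/k)$. If $k$ is a fixed power of $\ln m$ satisfying (6), efficient recovery therefore needs

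$$n=\Omega\!\left(\frac{k\ln m}{\ln\ln m}\right)$$

measurements, compared with $O(k\ln m)$ for $\ell^1$ minimization. If $k=m^\theta$, it needs $\Omega\big(k(1-\theta)/\theta\big)$. In particular, no constant $C$ permits efficient recovery from $Ck$ such measurements for every $\theta\in(0,1)$.

Some limit on precision is necessary. With exponentially accurate Gaussian measurements, lattice reduction recovers bounded integer signals from a single equation [18].

When $k\ge m^\theta$, the reductions have $\lambda=m^{\Omega(1)}$, and polynomial hardness of LWE suffices. The modulus is then polynomial in $\lambda$ in Theorem 3. In Theorem 2 it is $\lambda^{O(\log\lambda)}$, and it is polynomial if $k=\Omega(m)$.

## 6. CONCLUSIONS

Under LWE, the weighted uniqueness condition does not make $P_{0,\mathbf w}$ tractable, even for supports drawn from the prior that defines the weights. In the model considered here, an efficient recovery guarantee based only on the spark must require a spark of order at least $H$. For finite-precision or slightly noisy Gaussian measurements, we obtained the same barrier up to a factor $\ln k$.

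Our proofs use integer amplitudes in an essential way. Treating continuous amplitudes, and removing the factor $\ln k$ for Gaussian dictionaries, remain open.

## 7. APPENDIX

We first record some concentration bounds. Write $P(T)=\Pr(S=T)$. Then $-\ln P(S)=\sum_iX_i$, where the $X_i$ are independent and nonnegative, and their means sum to $H$.

We have $X_i\le2\ln m$ unless $i\in S$ and $p_i<m^{-2}$. Hence

$$\sum_i\mathbb EX_i^2\le2H\ln m+\frac{4\ln^2m}{m}\le3H\ln m.$$

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the lower-tail bound $\Pr(\sum_i X_i\le H-t)\le\exp(-t^2/(2\sum_i\mathbb EX_i^2))$. This bound and Chebyshev's inequality yield

$$\Pr\big(P(S)>e^{-(1-\varepsilon/4)H}\big)\le e^{-\varepsilon^2H/(96\ln m)},\qquad
\Pr\big(-\ln P(S)>2H\big)\le\frac{3\ln m}{H}. \tag{9}$$

The first probability is negligible.

Put $u(T)=\sum_{i\in T}u_i$. Since $d\ge k$, (4) gives $u_i\le1+\ln(1/p_i)$, so $\mathbb Eu(S)\le2H$. Also, $u_i\le1+\ln m$. By Chernoff's bound, with overwhelming probability,

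$$|S|\le2k,\qquad u(S)\le4H. \tag{10}$$

Finally,

$$\sum_ie^{-2u_i}\le e^{-2}\Big(d+\sum_{i>d}\frac{d^2}{i^2}\Big)\le\frac{2d}{e^2}. \tag{11}$$

**Proof of Lemma 1.** The three vectors $\mathbf{Cs}\bmod q$, $\mathbf{Es}$ and $\lfloor\mathbf{Vs}/q\rfloor$ determine $\mathbf{Vs}$, since the first two determine its residue modulo $q$. They take at most $q^\lambda$, $(2\lambda\ell+1)^N$ and $(2D\ell+2)^N$ values, respectively. The product of these numbers is at most $q^\lambda(9\lambda D\ell^2)^N$. □

**Proof of Lemma 2.** First let $\mathbf U$ follow (7). Condition on $\omega$ and on the decoder's random choices. Let $\pi_{\mathbf x}$ be the product distribution on supports defined by the decoder's output. For every $\mathbf x$, at most $e^{(1-\varepsilon)H}$ sets $T$ satisfy $\pi_{\mathbf x}(T)\ge e^{-(1-\varepsilon)H}$.

Call $\mathbf s$ admissible if $P(S)\le e^{-(1-\varepsilon/4)H}$ and the conditional law of $\mathbf x$ is bounded by $\nu_\omega$. The conditional probability that $\mathbf s$ is admissible and (5) holds is at most

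$$e^{-(1-\varepsilon/4)H}\sum_T\nu_\omega\big\{\mathbf x:\pi_{\mathbf x}(T)\ge e^{-(1-\varepsilon)H}\big\}
\le e^{-(1-\varepsilon/4)H}\,e^{(1-\varepsilon)H}\,e^{\varepsilon H/2}=e^{-\varepsilon H/4}.$$

By (9) and the hypothesis, $\mathbf s$ is admissible with overwhelming probability. Thus (5) has negligible probability under (7).

Now consider the following efficient test on a matrix $\mathbf U$: generate $\mathbf A$, sample $\mathbf s$, generate $\mathbf x$, run the decoder, and accept if (5) holds. Replace the columns of (7) by uniform columns, one at a time.

A test that distinguishes two consecutive distributions in this sequence solves $\mathrm{LWE}(\lambda,q,N)$ with the same advantage. Indeed, the challenge supplies $\mathbf B$ and the column being replaced, and the other columns can be sampled. Since $\lambda^\delta\ge\ln^3m$, Assumption 1 applies. The acceptance probabilities under (7) and under the uniform distribution therefore differ by at most $m2^{-\lambda^\delta}$, which is negligible. □

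**Proof of Theorem 1.** We use an observation of Odlyzko [19]. Suppose that a vector in $\mathbb R^N$ has independent entries, each taking any given value with probability at most $\beta$. Then it lies in a fixed affine subspace of dimension at most $j$ with probability at most $\beta^{N-j}$. This is because some $j$ coordinates determine all the others on that subspace.

For a set $T$ of columns, let $\Pi_l(T)$ consist of those $i\in T$ whose column, in the stack $\mathbf M_0,\dots,\mathbf M_{l-1}$, lies in the span of the columns of $T$ with smaller index. Put $\Pi_0(T)=T$. Then $|\Pi_l(T)|$ is the nullity of this stack on $T$. If $T'$ is an initial segment of $T$, then $\Pi_l(T')=\Pi_l(T)\cap T'$.

We prove by induction that, except with probability $le^{-d}$,

$$|\Pi_l(T)|\le d_l\quad\text{for every }T\text{ with }|T|\le d. \tag{12}$$

This is immediate for $l=0$. Let $l<L$, and condition on earlier layers satisfying (12).

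Fix $T$ with $|T|\le d$, and expose the columns of $\mathbf M_l$ in increasing order. For $i\in T$, consider the vectors $\mathbf v$ supported on $T\cap\{1,\dots,i\}$ that have $v_i=1$ and are annihilated by the earlier layers. They form an empty set or an affine space of dimension at most $d_l$.

We have $i\in\Pi_{l+1}(T)$ exactly when $\mathbf M_l\mathbf v=\mathbf 0$ for one such $\mathbf v$. This forces column $i$ of $\mathbf M_l$ into an affine subspace of $\mathbb R^{2d_l}$ of dimension at most $d_l$, determined by the columns already exposed. The conditional probability of this event is at most

$$(1-\rho_{l,i})^{d_l}\le e^{-8\cdot2^lu_i}.$$

Consequently, for every $Y\subseteq T$,

$$\Pr\big(Y\subseteq\Pi_{l+1}(T)\big)\le e^{-8\cdot2^lu(Y)}.$$

Sum this bound over the pairs $Y\subseteq T$ with $|T|\le d$ and $8\cdot2^lu(Y)>2u(T)+2d$. By (11), the total is at most

$$e^{-2d}\sum_T2^{|T|}e^{-2u(T)}\le e^{-2d}\prod_i(1+2e^{-2u_i})\le e^{-d}.$$

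Outside an event of this probability, every $T$ with $|T|\le d$ satisfies

$$8\cdot2^l\,u\big(\Pi_{l+1}(T)\big)\le2u(T)+2d. \tag{13}$$

It remains to remove the weights from (13). Write $T=\{i_1<\dots<i_t\}$ and put

$$z_j=u_{i_j}\big(8\cdot2^l\,\mathbf 1[i_j\in\Pi_{l+1}(T)]-2\big).$$

Applying (13) to the initial segments of $T$ shows that every partial sum of the $z_j$ is at most $2d$. The numbers $1/u_{i_j}$ are nonincreasing and lie in $(0,1]$. Summation by parts therefore gives

$$8\cdot2^l|\Pi_{l+1}(T)|-2|T|=\sum_j\frac{z_j}{u_{i_j}}\le2d.$$

Hence $|\Pi_{l+1}(T)|\le d_{l+1}$, which completes the induction.

Finally, condition on (12) for $l=L$. If $T$ is a minimal dependent set of columns of $\mathbf A$, its last column lies in the span of the others. For fixed $T$ with $|T|\le d$, the same affine-subspace argument, now applied to $\mathbf U$, bounds the probability of this by

$$q^{-d_L}\le(e^2m/d)^{-d}.$$

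There are at most $(em/d)^d$ such sets, so the additional failure probability is at most $e^{-d}$. □

**Proof of Theorem 2.** *(a)* Take $c\le1/2$, so that $d\le H$. We apply Lemma 2 to the block $\mathbf U$, with $N=2d_L$.

Consider first the sparse layers. Given $S$, the expected number of ones in the columns of $\mathbf M_l$ indexed by $S$ is $16\cdot2^lu(S)$. By (10) and Chernoff's bound, with overwhelming probability,

$$\|\mathbf M_l\mathbf s\|_1\le128R\,2^lH\quad\text{for all }l<L. \tag{14}$$

For a positive integer $b$, the number of vectors in $\mathbb Z^J$ with $\ell^1$-norm at most $b$ is at most

$$2^J\binom{b+J}{J}\le\big(2e(1+b/J)\big)^J.$$

Thus (14) leaves at most $(354R\,4^lH/d)^{2d_l}$ values for $\mathbf M_l\mathbf s$. Since $\sum_l2d_l\le4d$ and $\sum_l2l\,d_l\le4d$, the logarithm of the number of joint values is at most

$$4d\ln(1416RH/d). \tag{15}$$

Now let $\mathbf U$ follow (7), with entries represented in $\{0,\dots,q-1\}$. Apply Lemma 1 with $D=1$ and $\ell=Rm$. For large $m$, with overwhelming probability, $\mathbf{Us}$ ranges over a set of size at most

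$$q^\lambda m^{4N}\le e^{\varepsilon H/4+8d},$$

because $N\le2d/\ln m$.

Combining this with (15), we find that, with overwhelming probability, $\mathbf x$ lies in a set $\mathcal X_\omega$ determined by $\omega$, where

$$\ln|\mathcal X_\omega|\le\frac{\varepsilon H}{4}+4d\ln\frac{11000RH}{d}.$$

The function $y\mapsto4y\ln(11000R/y)$ is increasing on $(0,1]$ and tends to zero as $y\to0$. Choose $c$ so that its value at $2c$ is at most $\varepsilon/4$. Then Lemma 2 applies with $\nu_\omega$ the counting measure on $\mathcal X_\omega$.

*(b)* Choose a power of two $d$ with $n\le d<2n$, and draw $\mathbf A_0\sim\mathcal D(d)$. Put $\mathbf A=\boldsymbol\Gamma\mathbf A_0$, where $\boldsymbol\Gamma$ has $n$ rows and independent entries uniform on $\{1,\dots,4^m\}$.

On the event of Theorem 1, each $n\times n$ minor of $\mathbf A$ is a nonzero polynomial of degree $n$ in $\boldsymbol\Gamma$. By the Schwartz–Zippel lemma, it vanishes with probability at most $n4^{-m}$. There are at most $2^m$ such minors, so $\mathrm{spark}(\mathbf A)=n+1$ with overwhelming probability.

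A decoder for $\mathbf A$ yields a decoder for $\mathbf A_0$: sample $\boldsymbol\Gamma$ and multiply both inputs by it. The claim now follows from (a).

*(c)* Discard every atom that has a one in a row of $\mathbf M_0$ whose measurement is zero. Since the amplitudes are positive, no active atom is discarded.

Condition on $S$ satisfying (10). A row of $\mathbf M_0$ meets $S$ with probability at most $8u(S)/d\le1/4$. With overwhelming probability, at least $d$ of the $2d$ rows therefore have measurement zero.

Given these rows, the inactive atoms survive independently, atom $i$ with probability at most $e^{-8u_i}$. By (11), the expected number of survivors is at most $2d/e^8$. Hence, with overwhelming probability, at most $d/2$ inactive atoms survive.

Since $|S|\le2k\le d/2$, at most $d$ atoms remain. They are independent by Theorem 1, so Gaussian elimination recovers $\mathbf s$. □

**Proof of Corollary 1.** The weights are nonnegative and nondecreasing. By (4), $w_i\ge\ln(i/(2k))$. For $C$ large enough, $n\ge cH/2\ge4k$, and so

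$$\mathcal S_{\mathbf w}(n+1)\ge\frac n2\ln\frac n{4k}\ge\frac{cH}{4}\ln\frac{cC}{8}.$$

Choose $C$ so that the right side exceeds $2KH$. By (9), $\|\mathbf s\|_{0,\mathbf w}\le-\ln P(S)\le2H$ with probability $1-o(1)$. This proves the stated inequality.

On this event (3) holds, so solving $P_{0,\mathbf w}$ recovers $S$. By Theorem 2(b), an efficient algorithm recovers $S$ with negligible probability. □

**Proof of Theorem 3.** *(a)* In model (i), an entry of $\mathbf A$ takes any given value with probability at most $1/\sigma$. By Odlyzko's observation, a fixed set of at most $n/2$ columns is a minimal dependent set with probability at most $\sigma^{-n/2}\le m^{-n}$. There are at most $m^{n/2}$ such sets. Thus $\mathrm{spark}(\mathbf A)>n/2\ge4k$ with overwhelming probability. By (10), $\mathbf s$ is then the unique sparsest solution.

In model (ii), search the integer vectors with at most $2k$ nonzero entries, each of magnitude at most $k$. There are at most $(1+2mk)^{2k}\le m^{5k}$ of them. Each candidate $\mathbf s'\ne\mathbf s$ has $\|\mathbf s'-\mathbf s\|_2\ge1$. The Gaussian small-ball bound therefore gives

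$$\Pr\big(\|\mathbf G(\mathbf s'-\mathbf s)\|_2\le4\sqrt n/\sigma\big)\le(4\sqrt e/\sigma)^n\le m^{-8k}.$$

Also, $\|\mathbf g\|_2\le2\sqrt n$ with overwhelming probability. A union bound shows that $\mathbf s$ has strictly the smallest residual with overwhelming probability.

*(b)* Choose a power of two $q$ with $\sigma/(2\ln m)\le q\le\sigma/\ln m$. For $Z\sim\mathcal N(0,\sigma^2)$, Poisson summation gives the density of $Z\bmod q$ at $y$ as

$$\frac1q\sum_{j\in\mathbb Z}e^{-2\pi^2j^2\sigma^2/q^2}\cos\frac{2\pi jy}{q}.$$

Since $\sigma/q\ge\ln m$, this equals $1/q$ up to a negligible relative error.

Given $\mathbf U\in\mathbb Z_q^{n\times m}$, draw the entries $\sigma G_{ji}$ independently from the law of $Z$ conditioned on $\mathrm{round}(Z)\equiv U_{ji}\pmod q$. Rejection sampling does this efficiently, because $q$ is polynomial in $m$. If $\mathbf U$ is uniform, the resulting $\mathbf G$ is within negligible total variation distance of a standard Gaussian matrix. It therefore suffices to verify the hypothesis of Lemma 2, with $N=n$.

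Let $\mathbf U$ follow (7), and put $\mathbf V=\mathrm{round}(\sigma\mathbf G)$. Each conditioning event has probability at least $1/(2q)$. Hence, whatever $\mathbf U$ is,

$$\Pr\big(|G_{ji}|>\ln m\ \big|\ \mathbf U\big)\le4q\,e^{-(\ln^2m)/2}.$$

With overwhelming probability, therefore, all $|V_{ji}|\le2q\ln^2m+1\le kq$. By (10), we may also assume that $\|\mathbf s\|_1\le2k^2$. Apply Lemma 1 with $D=k$ and $\ell=2k^2$, recalling that $\lambda\le k$. It places $\mathbf{Vs}$ in a set $\mathcal X_\omega$ with

$$|\mathcal X_\omega|\le q^\lambda(36k^6)^n.$$

In model (i), let $\nu_\omega$ be the counting measure on $\mathcal X_\omega$.

In model (ii),

$$\sigma\mathbf x=\mathbf{Vs}+(\sigma\mathbf G-\mathbf V)\mathbf s+\mathbf g,\qquad\|(\sigma\mathbf G-\mathbf V)\mathbf s\|_\infty\le k^2.$$

Let $\varphi$ be the standard Gaussian density, and put $\psi(y)=\sup_{|t|\le k^2}\varphi(y-t)$. For large $k$,

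$$\int\psi=1+\frac{2k^2}{\sqrt{2\pi}}\le k^2.$$

The conditional density of $\sigma\mathbf x$ at $\mathbf y$ is at most $\sum_{\mathbf v\in\mathcal X_\omega}\prod_j\psi(y_j-v_j)$. Let $\nu_\omega$ be the measure on $\mathbf x$ defined by this density.

In both models, the total mass of $\nu_\omega$ is at most

$$q^\lambda(36k^8)^n\le e^{\varepsilon H/4}\,k^{9n}\le e^{\varepsilon H/2}.$$

Lemma 2 completes the proof. □
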